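# Markovian coupling cannot prove rapid mixing of the heat-bath and switch chains on contingency tables

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dyer and Greenhill used path coupling to show that a heat-bath chain for two-rowed contingency tables is rapidly mixing. They left open whether a change of metric would extend the proof to their chain for $m$-rowed tables. We show that it would not. On $n\times n$ tables with all row and column sums $n$, every Markovian coupling of that chain needs $\exp(\Omega(n/\log^4 n))$ steps, as does every Markovian coupling of the $2\times2$ heat-bath chain. Both bounds also hold on a family of $(n+1)\times n$ tables where the two chains mix in polynomial time. For the rapidly mixing switch chain on $n\times n$ 0-1 tables with all sums $n/2$, the bound is $\exp(\Omega(n))$. Finally we consider the three-rowed chain, with equal row sums and column sums 2. Here couplings which update the same columns in both copies need exponential time, but an unrestricted Markovian coupling succeeds in polynomial time.

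## 1 Introduction

A *contingency table* is a nonnegative integer matrix whose row and column sums, or *margins*, are given. Tests of independence call for random samples of such tables, and these are commonly produced by a Markov chain which repeatedly alters a small part of the table [5].

Dyer and Greenhill [6] gave a chain for tables with two rows, and proved by path coupling [2] that it mixes in time polynomial in the number of columns and the logarithm of the table sum. They proposed two extensions. One resamples three columns of a three-rowed table, and the other resamples two rows of an $m$-rowed table. For each they gave a small example in which the $\ell_1$ distance expands, and remarked that another metric, or another set of adjacent pairs, might still succeed.

Later progress has come from other methods. Cryan, Dyer, Goldberg, Jerrum and Martin [4] proved rapid mixing of the $2\times2$ heat-bath chain for any fixed number of rows, using multicommodity flow. The switch chain for 0-1 tables was analysed for regular margins by Kannan, Tetali and Vempala [10], and for all margins by Fu, Qin and Wang [8]. A recent preprint [14] gives a polynomial-time sampler for arbitrary contingency tables.

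In this paper we ask whether the obstacle met in [6] lies in the metric or in the coupling method itself. We show that it lies in the method. For explicit margins, no Markovian coupling of the $m$-rowed chain, the $2\times2$ heat-bath chain or the switch chain coalesces in polynomial time. Hence path coupling fails for these chains with every metric and every set of pairs. For each chain we have margins on which this happens although the chain is rapidly mixing.

The closest earlier result is that of Kumar and Ramesh [11]. They constructed graphs on which the Jerrum–Sinclair chain for matchings is rapidly mixing, while every Markovian coupling takes exponential time. We borrow their plan, which is to show that two nearby copies must drift apart. For tables, Nestoridi and Nguyen [13] proved a lower bound of order $n^3$ for Markovian couplings of a walk on $n\times n$ tables over $\mathbb Z/q\mathbb Z$. We know of no earlier superpolynomial bound for the chains considered here.

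The main difficulty is that the two copies need not update the same part of the table. This freedom is real: for the three-rowed chain we give margins on which it reduces the coupling time from exponential to polynomial. Our results do not restrict non-Markovian couplings, such as that of Hayes and Vigoda [9].

Section 2 reviews Markovian coupling and proves a drift lemma. Section 3 defines the chains and describes a typical table. The $m$-rowed chain is treated in Section 4, and the other three chains in Section 5. Throughout, $n$ is sufficiently large, logarithms are natural and implied constants are absolute.

## 2 A review of Markovian coupling

Let $\mathcal M$ be an ergodic Markov chain on a finite set $\Omega$, with transition matrix $P$ and uniform stationary distribution $\pi$. A *one-step coupling* at $(X,Y)$ is a random pair $(X',Y')$ with marginals $P(X,\cdot)$ and $P(Y,\cdot)$. A process $(X_t,Y_t)$ is a *Markovian coupling* if, given its whole history, its next step is a one-step coupling at the current pair. The rule used may depend on the time and on the history.

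**Definition 2.1** *Let $T\ge2$ be an integer. The chain $\mathcal M$ is $T$-resistant if every Markovian coupling with $X_0,Y_0$ independent and uniform satisfies*
$$\mathrm{Prob}[X_t=Y_t\text{ for some }t\le T]\le 1/T.$$

The path coupling theorem [6, Theorem 2.1] takes a metric $\delta$ with values in $\{0,\dots,B\}$ which contracts by a factor $\beta<1$ on adjacent pairs. It returns the bound $\log(B\varepsilon^{-1})/(1-\beta)$ on the mixing time. Composing the given couplings along paths yields a Markovian coupling with $\mathrm{Prob}[X_t\ne Y_t]\le B\beta^t$. If $\mathcal M$ is $T$-resistant then $B\beta^T\ge1/2$. So for $\varepsilon\le1/2$ *the bound returned by path coupling is at least $T$, whatever the metric and the adjacent pairs.*

All our lower bounds come from the following lemma.

**Lemma 2.1** *Let $\mathcal G\subseteq\Omega$, $b>0$, $K\ge1$ and $0<\eta\le1$. Let $U:\Omega\times\Omega\to[0,\infty)$ vanish on the diagonal and change by at most $K$ in any step. Consider a Markovian coupling with $X_0,Y_0$ uniform, and write $U_t=U(X_t,Y_t)$. Suppose that, given the history,*
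$$\mathbf E[U_{t+1}-U_t]\ge\eta\,\mathrm{Prob}[U_{t+1}\ne U_t]\tag{1}$$
*whenever $X_t,Y_t\in\mathcal G$ and $b/2\le U_t\le b$. Then the copies meet by time $T$ with probability at most*
$$\mathrm{Prob}[U_0\le b]+2(T+1)\,\pi(\Omega\setminus\mathcal G)+T\exp\!\big(-\eta(b/2-K)/K^2\big).$$

**Proof.** Each copy is stationary, so the second term bounds the probability that a copy leaves $\mathcal G$ by time $T$. Let $\lambda=\eta/K^2$. Since $e^{-z}\le1-z+z^2$ for $|z|\le1$, inequality (1) gives $\mathbf E[e^{-\lambda(U_{t+1}-U_t)}]\le1$.

Fix $s\le T$, and condition on a history with $U_{s-1}>b\ge U_s$, so that $U_s>b-K$. Stop when $U$ leaves $[b/2,b]$, or a copy leaves $\mathcal G$, or time $T$ is reached. Until then $e^{-\lambda U_t}$ is a supermartingale. Hence we stop below $b/2$ with probability at most $e^{-\lambda(b/2-K)}$. If $U_0>b$ and the copies meet by time $T$ without leaving $\mathcal G$, then this event occurs for some $s$. □

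We may suppose that a one-step coupling also records which rows or cells each copy chose, by drawing these from their conditional distribution given the transition. Except in Section 5.3, no relation between the two choices is assumed. A prime denotes the value of a quantity after the step.

## 3 Contingency tables

A *line* of a table is a row or a column. A *square* is the set of four cells lying in two given rows and two given columns.

- The *row-pair chain* [6, Section 5.2] chooses two rows uniformly at random, and resamples them uniformly subject to the margins.
- The *square chain*, or $2\times2$ heat-bath chain, does the same with a uniformly chosen square.

Both chains are ergodic, since they can perform the basic moves of [5]. (The remark in [6, Section 5] that the square chain is reducible is mistaken.) Both have uniform stationary distribution and no negative eigenvalues [7].

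We use two families of margins. Let $\Sigma_n$ be the set of $n\times n$ tables with all line sums $n$. Let $\Sigma_n^+$ be the set of tables with rows $0,\dots,n$ and with $n$ columns, in which rows $1,\dots,n$ have sum $n$, row 0 has sum $n^3-n^2$, and each column has sum $n^2$. In both families, rows $1,\dots,n$ and their cells are called *ordinary*. Each ordinary row belongs to
$$\mathcal R=\Big\{x\in\mathbb N_0^n:\sum_jx_j=n\Big\},\qquad R=|\mathcal R|=\binom{2n-1}{n}.$$
In $\Sigma_n^+$, every choice of ordinary rows has exactly one completion. So these rows are independent and uniform on $\mathcal R$.

**Lemma 3.1** *On $\Sigma_n^+$, the row-pair chain has mixing time $O(n^4)$ and the square chain has mixing time $O(n^6)$, for any fixed error.*

**Proof.** By independence, $\mathrm{Var}\,f\le\sum_{i=1}^n\mathbf E[\mathrm{Var}_i f]$, where $\mathrm{Var}_i$ is the variance when rows 0 and $i$ are resampled. Keeping only these updates in the Dirichlet form shows that the row-pair chain has spectral gap at least $\binom{n+1}2^{-1}$.

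The squares within rows 0 and $i$ give the two-rowed chain of [6]. By [6, Theorem 4.1] its mixing time is at most $\binom n2\log(N\varepsilon^{-1})$, where $N$ is the table sum. Letting $\varepsilon\to0$ shows that its gap is at least $n^{-2}$. So the square chain has gap at least $\binom{n+1}2^{-1}n^{-2}$. Since $\log|\Sigma_n^+|=O(n^2)$, the standard spectral bound [12, Chapter 12] completes the proof. □

Put $L=\lceil10\log n\rceil$ and $H=\lceil n/L^5\rceil$.

**Definition 3.1** *A table in $\Sigma_n$ or $\Sigma_n^+$ is good if its ordinary rows form a matrix with the following properties.*

(G1) *In any ordered triple of distinct rows, at least $n/20$ columns read $(0,0,1)$.*

(G2) *In any ordered pair of distinct columns, at least $n/20$ rows read $(0,0)$ and at least $n/20$ read $(1,0)$.*

(G3) *Fewer than $H$ entries exceed $L$.*

(G4) *Every line has at least $n/10$ entries equal to 2, and at most $0.6n$ nonzero entries.*

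(G5) *In every submatrix with at least $n/20$ rows and $n/20$ columns, a proportion at least $2^{-202}$ of the entries equal 200. Also $\sum_{i,j}\min\{2,X_{ij}\}\ge0.7n^2$.*

**Lemma 3.2** *In either family, a uniform table is good with probability $1-\exp(-\Omega(n/\log^4n))$. Two independent uniform tables have an ordinary row in common with probability $e^{-\Omega(n)}$.*

**Proof.** We first show that any $k\le n/2$ ordinary rows take given values with probability
$$O(e^k)\,R^{-k}.\tag{2}$$
This is clear for $\Sigma_n^+$. For $\Sigma_n$, let $M_m$ be the number of $m\times n$ tables with row sums $n$ and column sums $m$. Canfield and McKay's formula [3] states that, for $n/2\le m\le n$,
$$M_m=(e^{1/2}+o(1))\,R^m\binom{2m-1}{m}^n\Big/\binom{2mn-1}{mn}.$$
By Stirling's formula, $M_m=\Theta\big(R^m\,n\,(4\pi m)^{-n/2}\big)$.

Bringing two column sums closer together cannot decrease the number of tables. Indeed, given the other columns, the count is a coefficient of a product of polynomials $1+z+\dots+z^a$, and such a product is symmetric and unimodal. So $k$ given rows have at most $M_{n-k}$ completions. Now $M_{n-k}/M_n=O((1-k/n)^{-n/2})R^{-k}$, which proves (2). The statement about common rows is the case $k=1$.

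A uniform element of $\mathcal R$ consists of independent variables, each equal to $v$ with probability $2^{-v-1}$, conditioned on an event of probability $\Omega(n^{-1/2})$. Hence (2) and Hoeffding's inequality show that any given condition on the frequency of a pattern in at most three rows, with the thresholds above, fails with probability $e^{-\Omega(n)}$. For $\Sigma_n$ the same is true of columns, by symmetry. For $\Sigma_n^+$ it is true of columns because the rows are independent, and any two entries of a row converge in law to two of the variables above. This deals with (G1), (G2) and (G4).

With independent entries, (G5) fails with probability $e^{-\Omega(n^2)}$. Conditioning on the margins costs a factor $e^{O(n\log n)}$, using the estimate of $M_n$ in the case of $\Sigma_n$.

Finally, $a$ given entries of a uniform element of $\mathcal R$ all exceed $L$ with probability at most $(n/(2n-1))^{aL}\le(2/3)^{aL}$. By (2), property (G3) therefore fails with probability at most $n^{2H}O(e^H)(2/3)^{HL}=O((e/n^2)^H)$. □

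## 4 A lower bound for the row-pair chain

Call an ordinary row *low* if none of its entries exceeds $L$. Suppose that the chain chooses ordinary rows $x$ and $p$ of a good table, and let $t=x+p$. The new rows are $u$ and $t-u$, where $u$ is uniform on $\{u\in\mathcal R:u\le t\}$. They have the same distribution.

**Lemma 4.1** *In this situation the following hold.*

(i) *Each value of $u$ has probability $e^{-\Omega(n)}$.*

(ii) *If $x,p$ are low, $y\in\mathcal R$ and $\|x-y\|_1\ge n/40$, then $\mathrm{Prob}[u\le y+p]\le e^{-\Omega(n/L)}$.*

(iii) *If $x,p$ are low and $j\ne k$, then $(u_j,u_k)$ takes each value in $\{0,\dots,t_j\}\times\{0,\dots,t_k\}$ with probability*
$$\frac{1+O(L^2/\sqrt n)}{(t_j+1)(t_k+1)}.$$

**Proof.** Take independent variables $V_j$, uniform on $\{0,\dots,t_j\}$. Then $u$ is distributed as $V$ conditioned on $\sum_jV_j=n$. This sum is symmetric and unimodal about $n$, so the condition has probability at least $1/(2n+1)$. By (G1), at least $n/20$ of the $t_j$ equal 1. This proves (i).

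In (ii) we have $\sum_j(x_j-y_j)^+\ge n/80$, so the probability is at most
$$(2n+1)\prod_j\Big(1-\frac{(x_j-y_j)^+}{t_j+1}\Big)\le(2n+1)\exp\Big(-\frac{n}{80(2L+1)}\Big).$$

In (iii) the probability is proportional to $f(n-u_j-u_k)$, where $f$ is the mass function of $\sum_{l\ne j,k}V_l$. This sum has variance at most $nL^2$, so $\max f=\Omega(1/(L\sqrt n))$. It includes $\Omega(n)$ fair coin tosses, so consecutive values of $f$ differ by $O(1/n)$. The points $n-u_j-u_k$ lie within $2L$ of the centre of symmetry, where $f$ is greatest. The result follows. □

**Theorem 4.1** *On each of $\Sigma_n$ and $\Sigma_n^+$, the row-pair chain is $T$-resistant with $T=\exp(\Omega(n/\log^4n))$.*

**Proof.** We compare tables without regard to the order of their rows. Let $D(X,Y)$ be $n$ minus the size of the multiset intersection of their ordinary rows. A step changes $D$ by at most 4. Let $b=\kappa n/L^4$, where $\kappa>0$ is a small constant.

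Fix good tables $X,Y$ with $b/2\le D\le b$, and any one-step coupling. By (G1), any two ordinary rows of the same table are at $\ell_1$ distance at least $n/20$. Call an ordinary row *matched* if it occurs in both tables. Let $\nu$ be the probability that the chain chooses a given pair of rows.

Call the step *irregular* if either copy chooses row 0, or chooses two unmatched rows, or produces a new row which is already an ordinary row of $X$ or $Y$. Let $\rho$ be the probability of this. Since $n=o(D^2)$, Lemma 4.1(i) gives
$$\rho\le2\nu D^2.\tag{3}$$

*Regular steps.* In a regular step $D'-D=a_1-a_2$. Here $a_1\ge1$ is the number of matched rows chosen in at least one copy, and $a_2\le2$ is the number of new rows common to both copies. We can have $a_2=2$ only if the two chosen pairs have the same vector sum. If $a_1=1$ then the pairs are $\{x,p\}$ and $\{y,p\}$ with $x\ne y$ unmatched, so $a_2\le1$. Hence $D'\ge D$ in every regular step.

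Suppose that $X$ chooses $\{x,p\}$, with $x$ unmatched and $p$ matched, and that $D'=D$. If $a_1=2$, then $Y$ chooses a matched row $q\ne p$, and the two sums agree. Thus $q\le x+p$ for three distinct rows of $X$, contradicting (G1). So $a_1=a_2=1$, and for some unmatched row $y$ of $Y$ the following event occurs:
$$N(x,y,p):\quad X\text{ chooses }\{x,p\},\ Y\text{ chooses }\{y,p\},\text{ and they produce a common new row.}$$

Say that $x$ and $y$ are *close* if $\|x-y\|_1<n/40$. A row of either table is close to at most one row of the other. Call an unmatched row $x$ of $X$ *usable* if it is low and is not close to an unmatched row of $Y$ which fails to be low. By (G3), at least $D-2H\ge D/2$ rows are usable.

Put $\gamma=(2L+1)^{-4}$. We claim that, for each usable $x$, at least $n/40$ low matched rows $p$ satisfy
$$\sum_y\mathrm{Prob}[N(x,y,p)]\le\nu(1-\gamma/2).\tag{4}$$
A common new row is at most $y+p$. So, by Lemma 4.1(ii), the rows $y$ not close to $x$ contribute $o(\nu\gamma)$ in total. It remains to bound the term for a close $y$ by $\nu(1-\gamma)$. Such a $y$ is low, and $y\neq x$. Let $t=x+p$. There are two cases.

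Suppose first that $x-y$ has two positive coordinates, $j$ and $k$. If $u_j=t_j$ and $u_k=0$, then $u$ exceeds $y+p$ in coordinate $j$, and $t-u$ exceeds it in coordinate $k$. So neither new row can be shared. By Lemma 4.1(iii) this has conditional probability at least $\gamma$, for every low matched $p$. If $x-y$ has two negative coordinates, the same argument applies to the update of $Y$.

Suppose next that $x-y=h(e_j-e_k)$, where $h\ge1$ and $e_j,e_k$ are unit vectors. Both chosen pairs then have the same total $\sigma\ge1$ in columns $j$ and $k$. Let $F$ be the event that the new rows split this total as $0$ and $\sigma$. If a new row is shared, then $F$ occurs in both copies or in neither. By Lemma 4.1(iii), its conditional probabilities in the two copies are within $O(L^2/\sqrt n)$ of
$$\frac{2}{(t_j+1)(t_k+1)}\qquad\text{and}\qquad\frac2{(t_j-h+1)(t_k+h+1)}.$$
The denominators are integers no greater than $(2L+1)^2$, and they differ by $h(t_j-t_k-h)$. So the two probabilities differ by at least $\gamma$, unless $p_j-p_k$ takes one particular value. When they do so differ, $\mathrm{Prob}[N(x,y,p)]\le\nu(1-\gamma)$. By (G2), at least $n/20$ rows $p$ of $X$ avoid the exceptional value, and at least $n/20-D-H\ge n/40$ of these are low and matched. This proves (4).

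Summing (4) over $x$ and $p$ gives
$$\mathrm{Prob}[D'>D]\ge\frac{\nu\gamma nD}{160}-\rho.$$
By (3), this is at least $10\rho$ if $\kappa$ is small enough. Since $\mathrm{Prob}[D'<D]\le\rho$, we obtain
$$\mathbf E[D'-D]\ge\mathrm{Prob}[D'>D]-4\rho\ge\tfrac12\mathrm{Prob}[D'\ne D].$$
Now apply Lemma 2.1 with $U=D$, $K=4$ and $\eta=1/2$, taking $\mathcal G$ to be the set of good tables. Lemma 3.2 bounds the first two error terms. □

## 5 Three further chains

The first two chains of this section alter at most one square per step. For a pair $(X,Y)$, let $\Delta$ be the set of cells where the tables differ, and now let $D=|\Delta|$. A line is *dirty* if it meets $\Delta$, and *clean* otherwise. Let $\nu=\Theta(n^{-4})$ be the probability of choosing a given square.

Write $A=X'-X$ and $B=Y'-Y$ for the two *moves*.- The step is *crowded* if the support of $A$, or that of $B$, contains two cells of $\Delta$. Two cells lie in at most $n$ common squares, so this has probability at most $\nu nD^2$.
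- The move $A$ *repairs* $e\in\Delta$ if $X_e+A_e=Y_e$. Similarly $B$ repairs $e$ if $Y_e+B_e=X_e$.

**Lemma 5.1** *Consider a step which is not crowded. If $A=B$ then $\Delta'=\Delta$. If $A\ne B$ then $D'\ge D$. In the latter case, equality requires that the supports of $A$ and $B$ share exactly two cells, that the moves agree on these, and that each move repairs a cell outside the support of the other.*

**Proof.** The first statement is clear. If $A\ne B$ then $A-B$ has zero line sums, and so has at least four nonzero cells. At most two of these are in $\Delta$, and the others all enter $\Delta'$. Hence $D'\ge D$.

Equality forces exactly four nonzero cells, two of which leave $\Delta$. As the step is not crowded, one of the two is changed only by $A$ and the other only by $B$. So the supports are distinct squares. Distinct squares share at most two cells, and the remaining assertions follow. □

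A step which is not crowded, and has $A\ne B$ and $D'=D$, will be called a *transfer*.

### 5.1 The square chain

Let $e=(i,j)$, and consider the square with rows $i,l$ and columns $j,k$. If this square is chosen, the increment of $X_e$ is uniform on the integers in
$$\big[-\min\{X_e,X_{lk}\},\ \min\{X_{ik},X_{lj}\}\big].\tag{5}$$
A disagreement between two large values of a cell seldom affects this interval, so it need not spread at once. We therefore add a term to $D$ which records that large entries tend to fall.

**Theorem 5.1** *On each of $\Sigma_n$ and $\Sigma_n^+$, the square chain is $T$-resistant with $T=\exp(\Omega(n/\log^4n))$.*

**Proof.** Let $\Delta_0$ be the set of ordinary cells of $\Delta$. A disagreement in row 0 has another in its column, so $|\Delta_0|\ge D/2$. Define
$$g(v)=\frac1{1+v},\qquad G=\sum_{e\in\Delta_0}\big(g(X_e)+g(Y_e)\big),\qquad U=D+\alpha G,$$
where the constant $0<\alpha\le1/16$ is chosen below. Then $D\le U\le2D$, and a step changes $U$ by at most 9.

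Let $b=\kappa n/L^2$. Fix good tables $X,Y$ with $b/2\le U\le b$, and any one-step coupling. Let $\rho\le\nu nD^2$ be the probability of a crowded step. Let $q$ be the probability of a step which is not crowded and increases $D$. By Lemma 5.1,
$$\mathbf E[D'-D]\ge q-8\rho.\tag{6}$$
For $e\in\Delta_0$ put $v_e=\min\{X_e,Y_e\}$. Call $e$ *small* if $v_e<200$, and *large* otherwise. Let $S$ be the number of small cells.

*Small cells force new disagreements.* Let $e=(i,j)$ be small, with $X_e<Y_e$. By (G4) and (G5), there are $\Omega(n^2)$ choices of a clean ordinary row $l$ and a clean column $k$ such that $X_{lj}=X_{ik}=2$ and $X_{lk}=200$. On such a square, (5) offers $X_e+3$ increments to $X$, and at least $X_e+4$ to $Y$.

Choose $\theta\in\{1,2\}$ with $X_e+\theta\ne Y_e$, and let $Z$ be the move on this square which adds $\theta$ at $e$. Then
$$\mathrm{Prob}[A=Z\ne B]\ge\mathrm{Prob}[A=Z]-\mathrm{Prob}[B=Z]\ge\nu/203^2.$$
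On this event $A$ repairs nothing, so the step is crowded or increases $D$. These events are disjoint for different $(e,l,k)$. Cells with $Y_e<X_e$ are treated symmetrically. Hence
$$\nu n^2S=O(q+\rho).\tag{7}$$

*Large entries tend to fall.* Since $g$ is positive,
$$G'-G\ge\sum_{e\in\Delta_0}\big(g(X'_e)-g(X_e)+g(Y'_e)-g(Y_e)\big)-\sum_{e\in\Delta_0\setminus\Delta'}2g(X'_e).\tag{8}$$
The mean of the first sum depends only on the marginals of the coupling. A small cell contributes at least $-2\nu n^2$ to it.

Let $e=(i,j)$ be large. Summing over ordinary rows $l\ne i$ and columns $k\ne j$, properties (G4) and (G5) give
$$\sum_{l,k}\min\{X_{ik},X_{lj}\}\le0.6n^2,\qquad\sum_{l,k}\min\{X_e,X_{lk}\}\ge0.7n^2-4n.$$
So the mean increments in (5) have sum at most $-n^2/25$. By convexity, $g(v+\theta)-g(v)\ge-\theta g(v)^2$. Fewer than $n$ squares through $e$ use row 0. The same holds for $Y$, so $e$ contributes at least
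$$\nu\big(n^2g(v_e)^2/25-2n\big).\tag{9}$$

*Losses through repair.* Now consider the second sum in (8). Steps which are crowded or increase $D$ contribute at most $16(q+\rho)$ to its mean. The only other steps which contribute are transfers, in which a repaired cell $e$ costs at most $2g(v_e)$. Small cells cost $O(\nu n^2S)$ in all.

Let $e$ be large. Take a square containing $e$ and no other cell of $\Delta$, and let $Z$ be the move on it which adds $Y_e-X_e$ at $e$. Then
$$\mathrm{Prob}[A=Z\ne B]=\big(\mathrm{Prob}[A=Z]-\mathrm{Prob}[B=Z]\big)+\mathrm{Prob}[B=Z\ne A].$$
When made by $Y$, the move $Z$ repairs nothing. So the last term, summed over all these cells and squares, is at most $q+\rho$.

By (5), the bracket vanishes unless the entry opposite $e$ exceeds $v_e$, and it is then at most $\nu g(v_e)$. The ordinary entries have sum $n^2$, so at most $n^2g(v_e)+n$ entries of the table exceed $v_e$. Repairs by $B$ are treated symmetrically. Thus, apart from $O(q+\rho)$ in total, the mean cost of $e$ is at most
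$$\nu\big(4n^2g(v_e)^3+4n\big)\le\nu\big(n^2g(v_e)^2/50+4n\big).\tag{10}$$

*Conclusion.* Combining (7)–(10), there is an absolute constant $C$ such that
$$\mathbf E[G'-G]\ge\frac{\nu n^2}{50}\sum_{e\in\Delta_0}g(v_e)^2-6\nu nD-C(q+\rho).$$
Here (7) has also been used to include the small cells in the sum. By (G3), at least $D/2-H\ge D/4$ cells of $\Delta_0$ have $v_e\le L$. Take $\alpha=\min\{1/16,1/(2C)\}$ and use (6). This gives
$$\mathbf E[U'-U]\ge\frac q2+\nu n^2D\Big(\frac{\alpha}{200(L+1)^2}-\frac{6\alpha+9D}{n}\Big)\ge\frac q2+\Omega\Big(\frac{\nu n^2D}{L^2}\Big)$$
if $\kappa$ is small enough.

If neither move touches $\Delta$, then either $U'=U$ or the step is counted by $q$. Hence $\mathrm{Prob}[U'\ne U]\le q+2\nu n^2D$, and (1) holds with $\eta=\Omega(L^{-2})$. Two tables with $U\le b$ have an ordinary row in common. The theorem now follows from Lemmas 2.1 and 3.2. □

### 5.2 The switch chain for 0-1 tables

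Let $n$ be even, and let $\mathcal B_n$ be the set of $n\times n$ 0-1 matrices with all line sums $n/2$. The *switch chain* chooses a square uniformly at random. If one of its diagonals holds two ones and the other two zeros, then with probability $1/2$ all four entries are flipped. The spectral gap is at least $\binom n2^{-2}$ by [8, Theorem 2.2], so the mixing time is $O(n^6)$.

Here every move which touches $\Delta$ repairs a cell, and we must control the transfers directly. Call a table in $\mathcal B_n$ *good* if it satisfies the following two conditions.

(B1) Any ordered pair of distinct parallel lines reads $(0,1)$ in at least $n/12$ positions.

(B2) In every submatrix with at least $n/24$ rows and $n/24$ columns, at least a quarter of the entries are ones.

**Lemma 5.2** *A uniform element of $\mathcal B_n$ is good with probability $1-e^{-\Omega(n)}$.*

**Proof.** Fix two rows, and let $N_w$ count the tables in which exactly $w$ columns read $(0,1)$ there. In such a table, $w$ columns read $(1,0)$, while $n/2-w$ read $(1,1)$ and $n/2-w$ read $(0,0)$. We claim that
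$$(n/2-w)^2N_w\le(w+1)^2N_{w+1}.$$
The left side counts tables with two marked columns reading $(1,1)$ and $(0,0)$. The right side counts tables with two marked columns reading $(1,0)$ and $(0,1)$. Fix the positions of the marked columns and the contents of all the others. The marked columns must then differ in a prescribed set of rows, of size $2h$ say. The two numbers of completions are $\binom{2h-2}{h-2}$ and $\binom{2h-2}{h-1}$, which proves the claim. Thus $N_w\le N_{w+1}/4$ when $w+1\le n/6$, and (B1) fails with probability $e^{-\Omega(n)}$.

Among margins with total $n^2/2$, constant margins admit the most 0-1 matrices, by the two-column argument of Lemma 3.2. Hence $|\mathcal B_n|\ge2^{n^2}e^{-O(n\log n)}$. So (B2) fails with probability $e^{-\Omega(n^2)}$, by Hoeffding's inequality. □

**Theorem 5.2** *The switch chain on $\mathcal B_n$ is $T$-resistant with $T=\exp(\Omega(n))$.*

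**Proof.** Let $\Phi\le2D$ be the number of dirty lines, and let $U=D+\Phi$. A step changes $U$ by at most 16. Let $b=\kappa n$. Fix good tables with $b/2\le U\le b$, and any one-step coupling.

Call the step *irregular* if one of the moves touches $\Delta$ and has at least three dirty lines. This includes all crowded steps, and has probability $\rho=O(\nu nD^2)$. In a regular step, a move touching $\Delta$ has one clean row and one clean column.

We first show that $\Phi'\ge\Phi$ in a regular step. A dirty line contains at least two cells of $\Delta$. It can become clean only if it contains exactly two, one touched by $A$ and the other by $B$. So at most one line becomes clean. Suppose, without loss of generality, that it is row $i$, and that $A$ touches $(i,j)\in\Delta$. Column $j$ is dirty but is not the dirty column of $B$, so $B$ avoids it. Hence the clean row of $A$ becomes dirty, and $\Phi'\ge\Phi$.

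By Lemma 5.1, it follows that a regular step has $U'\ge U$, and that if $A\ne B$ then equality requires a transfer.

Exactly $D/2$ cells $e=(i,j)$ of $\Delta$ have $X_e=1$. For each of these, choose further cells $(i,j^*)$ and $(i^*,j)$ of $\Delta$. By (B1) and (B2), there are $\Omega(n^2)$ choices of a clean row $l$ and a clean column $k$ such that
$$(X_{lj},X_{lj^*})=(0,1),\qquad(X_{ik},X_{i^*k})=(0,1),\qquad X_{lk}=1.$$
With probability $\nu/2$, the move $A$ switches the square with rows $i,l$ and columns $j,k$. Then $B\ne A$, because $Y_e=0$.

Suppose that such a step is regular and has $U'=U$. It is then a transfer, and the two shared cells lie either in column $k$ or in row $l$.

- If they lie in column $k$, then $B$ uses rows $i$ and $l$, and repairs a cell of row $i$. Row $l$ becomes dirty, so row $i$ must become clean. Hence the cell repaired by $B$ is $(i,j^*)$. Since $B_{lk}=A_{lk}=-1$, we have $B_{lj^*}=1$. This is impossible, because $Y_{lj^*}=X_{lj^*}=1$.
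- If they lie in row $l$, the transposed argument gives $B_{i^*k}=1$, although $Y_{i^*k}=1$.

So each of these steps is irregular or increases $U$. The events are disjoint, and therefore
$$\mathrm{Prob}[U'>U]\ge\Omega(\nu n^2D)-\rho\ge40\rho$$
if $\kappa$ is small enough. Hence (1) holds with $\eta=1/2$.

If $U_0\le b$ then some row is clean. Each row of a uniform table is uniform on $\binom n{n/2}$ values, so this has probability $e^{-\Omega(n)}$. Lemmas 2.1 and 5.2 complete the proof. □

### 5.3 The three-rowed chain

The chain of [6, Section 5.1] chooses three columns of a three-rowed table uniformly at random, and resamples them uniformly subject to the margins. Call a Markovian coupling *synchronous* if each step chooses one uniform triple of columns for both copies, and then couples the two updates in any way. The couplings considered in [6] are of this kind.

**Theorem 5.3** *Let $6\mid n$, and consider the three-rowed chain on $3\times n$ tables with column sums 2 and row sums $2n/3$.*

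(i) *There is $T=\exp(\Omega(n))$ such that every synchronous coupling, started from independent uniform tables, meets by time $T$ with probability at most $1/T$.*

(ii) *There is a Markovian coupling which meets in expected time $n^{O(1)}$ from every initial pair.*

**Proof.** (i) There are six possible columns. A uniform table consists of independent uniform columns conditioned on the row sums. This condition has probability at least $(n+1)^{-6}$, since it holds for the most likely vector of counts, $(n/6,\dots,n/6)$. Call a table good if each possible column occurs at least $n/12$ times. Let $U$ count the positions where the columns of $X$ and $Y$ differ, and let $b=\kappa n$. By Hoeffding's inequality, a table fails to be good with probability $e^{-\Omega(n)}$, and $\mathrm{Prob}[U_0\le b]=e^{-\Omega(n)}$.

A step can decrease $U$ only if the triple contains two disagreements, which has probability $O(U^2/n^2)$. Suppose that it contains just one, with columns $x\ne y$. If only one remains afterwards, then its difference is again $x-y$. We choose the other two columns so that this fails with probability at least $1/10$. After renaming the rows, and exchanging the copies if necessary, there are two cases.

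- If $x_1-y_1=2$, take both other columns to be $(0,2,0)$. With probability $1/2$, no new column of $X$ has first entry 2. No column can then have difference $x-y$.
- Otherwise $x-y=(-1,1,0)$, and $x$ is $(0,2,0)$ or $(0,1,1)$. Choose the other columns so that the triples have row sums $(0,4,2)$ and $(1,3,2)$. The new third rows must agree if only one disagreement is to remain. But the third row contains a 2 in three of the six possible blocks for $X$, and in six of the fifteen for $Y$. These proportions differ by $1/10$.

For good tables with $U\le b$, each disagreement has $\Omega(n^2)$ suitable pairs of agreeing columns. Thus $\mathrm{Prob}[U'>U]=\Omega(U/n)$. For small $\kappa$, Lemma 2.1 applies with $K=3$ and $\eta=1/2$.

(ii) For a fixed number of rows, the square chain has spectral gap $n^{-O(1)}$ by [4]. The Dirichlet form of the three-rowed chain dominates that of the square chain, and its eigenvalues are nonnegative. So it comes within total variation distance $1/4$ of uniform in time $\tau=n^{O(1)}$.

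Run the copies independently until they have the same multiset of columns. There are at most $(n+1)^6$ multisets, and after $\tau$ steps the two distributions overlap in mass at least $1/2$. By the Cauchy–Schwarz inequality, each period of length $\tau$ ends in success with probability at least $(n+1)^{-6}/4$.

We finish in the manner of the classical coupling for random transpositions [1]. Maintain a permutation $\sigma$ such that column $j$ of $X$ equals column $\sigma(j)$ of $Y$. When $X$ chooses a triple $J$, let $Y$ choose $\sigma(J)$. Redefine $\sigma$ on $J$ as a bijection $J\to\sigma(J)$ fixing $J\cap\sigma(J)$. Then update $X$, and copy its new columns into $Y$ through $\sigma$. This is a valid transition for $Y$, because all column sums are equal.

No fixed point of $\sigma$ is lost, and one is gained whenever $J$ contains two distinct positions $j$ and $\sigma(j)$. So $\sigma$ becomes the identity in $O(n^3)$ further steps on average. □

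Part (ii) uses rapid mixing, so it is not a new proof of it. It does show that Theorems 4.1, 5.1 and 5.2 could not have been obtained by examining only couplings which update the same cells. We do not know whether the three-rowed chain has a polynomial-time Markovian coupling for all margins, or whether the logarithms in Theorems 4.1 and 5.1 can be removed.

## References

[1] D. Aldous, *Random walks on finite groups and rapidly mixing Markov chains*, in Séminaire de Probabilités XVII, Lecture Notes in Mathematics 986, Springer, 1983, pp. 243–297.

[2] R. Bubley and M. Dyer, *Path coupling: A technique for proving rapid mixing in Markov chains*, in 38th Annual Symposium on Foundations of Computer Science, IEEE, 1997, pp. 223–231.

[3] E. R. Canfield and B. D. McKay, *Asymptotic enumeration of integer matrices with large equal row and column sums*, Combinatorica, 30 (2010), pp. 655–680.

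[4] M. Cryan, M. Dyer, L. A. Goldberg, M. Jerrum and R. Martin, *Rapidly mixing Markov chains for sampling contingency tables with a constant number of rows*, SIAM Journal on Computing, 36 (2006), pp. 247–278.

[5] P. Diaconis and A. Gangolli, *Rectangular arrays with fixed margins*, in Discrete Probability and Algorithms, Springer, 1995, pp. 15–41.

[6] M. Dyer and C. Greenhill, *A genuinely polynomial-time algorithm for sampling two-rowed contingency tables*, in Automata, Languages and Programming (ICALP '98), Springer, 1998.

[7] M. Dyer, C. Greenhill and M. Ullrich, *Structure and eigenvalues of heat-bath Markov chains*, arXiv:1301.4055 (2013).

[8] W. Fu, Q. Qin and G. Wang, *Spectral gap for the binary fixed-margin swap chain*, arXiv:2606.22636 (2026).

[9] T. P. Hayes and E. Vigoda, *A non-Markovian coupling for randomly sampling colorings*, in 44th Annual Symposium on Foundations of Computer Science, IEEE, 2003, pp. 618–627.

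[10] R. Kannan, P. Tetali and S. Vempala, *Simple Markov-chain algorithms for generating bipartite graphs and tournaments*, Random Structures and Algorithms, 14 (1999), pp. 293–308.

[11] V. S. A. Kumar and H. Ramesh, *Coupling vs. conductance for the Jerrum–Sinclair chain*, Random Structures and Algorithms, 18 (2001), pp. 1–17.

[12] D. A. Levin and Y. Peres, *Markov Chains and Mixing Times*, 2nd edition, American Mathematical Society, 2017.

[13] E. Nestoridi and O. Nguyen, *On the mixing time of the Diaconis–Gangolli random walk on contingency tables over $\mathbb Z/q\mathbb Z$*, arXiv:1808.06157 (2018).

[14] OpenAI, *Exact uniform sampling of contingency tables with arbitrary margins*, preprint, github.com/openai/math (2026).
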